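# Bayesian Coresets: The Price of Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of hard thresholding for Bayesian coresets assumes that the matrix of log-likelihoods has the restricted isometry property (RIP). We show that on random data this assumption rules out accurate coresets. Take $n$ i.i.d. observations and a weighting distribution independent of them. Suppose that an upper RIP constant $\beta$ of order $k$ holds with probability tending to one, and that a lower constant $\alpha$ of order $2k$ fails with probability $e^{-\omega(k)}$. If $\kappa=\beta/\alpha$ satisfies $\kappa^2k\log^2n=o(n)$, then with probability tending to one every $k$-point coreset has at least $(1-o(1))/\kappa$ times the squared Hilbert error of the empty coreset. The bound holds for every model and dimension, and it is attained. If the constants also meet the convergence condition of Zhang, Khanna, Kyrillidis and Koyejo, the global optimum retains $3/4-o(1)$ of the initial error, and $3/4$ is sharp. We also prove a finite-sample version for random subsamples of an arbitrary dataset, which allows stable data-dependent weightings.

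## 1 Introduction

A Bayesian coreset replaces a dataset by a few weighted observations whose log-likelihood imitates that of the full data (Huggins et al., 2016). In the Hilbert formulation of Campbell and Broderick (2019), finding one is a sparse least squares problem. Zhang et al. (2021) attack it with accelerated iterative hard thresholding (IHT). Under the RIP, with suitable constants and zero optimal error, they prove linear convergence to the global optimum.

One could try to improve this result with a faster algorithm, a weaker condition on the constants, or a better treatment of nonzero error. We ask what any such improvement could deliver: *how accurate can a coreset be when the RIP holds?*

The RIP does not answer this directly. It constrains sparse vectors, while the error of weights $w$ is governed by the dense vector $\mathbf 1-w$. Indeed, a particular dataset can have both nearly perfect RIP constants and a nearly exact coreset (Section 5.4). We show that such datasets are atypical. The reason is that a sum of many observations, with a little noise added, reveals almost nothing about which observations it contains. Under the RIP, an accurate coreset could be recovered from the noisy sum, and it would identify some of them.

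**Contributions.** We determine the trade-off between conditioning and accuracy for the Hilbert objective. The lower bounds apply to the optimal coreset, and hence to all algorithms.

- For i.i.d. data with an independent weighting, under the probabilistic RIP of Assumption 1 and for $\kappa^2k\log^2n=o(n)$, the relative error is at least $(1-o(1))/\kappa$. In terms of the rate parameter $\rho$ of Zhang et al., it is at least $3/(3+\rho)-o(1)$.
- Under the same assumption, for $k\log^2n=o(n)$ and $\kappa k\le n$, a uniform subsample of $\lceil\kappa k\rceil$ points is asymptotically as accurate, in expectation, as the best $k$-point coreset of total weight $n$.
- For a random fraction $p$ of any dataset with condition number $\kappa$, the expected relative error is at least $(1-p)/\kappa$, up to an explicit remainder. The weighting may depend on the subsample in a stable way.
- Examples show that the constants $1/\kappa$, $3/(3+\rho)$ and $(1-p)/\kappa$ cannot be improved.

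## 2 Problem Formulation

Let $\mathcal L_i(\theta)$ be the log-likelihood of observation $i$. Draw $\Theta=(\theta_1,\dots,\theta_S)$ from a weighting distribution $\hat\pi$, and set
$$g_i=S^{-1/2}\big(\mathcal L_i(\theta_j)-\bar{\mathcal L}_i\big)_{j\le S}\in\mathbb R^S,\qquad \bar{\mathcal L}_i=S^{-1}\sum_j\mathcal L_i(\theta_j).$$
Let $\Phi$ be the matrix with columns $g_i$. Our arguments apply to arbitrary vectors. They therefore also cover the exact objective, in which $g_i$ is the centered log-likelihood in $L^2(\hat\pi)$. Norms are Euclidean and logarithms are natural.

**The Bayesian coreset problem.** For a set $A$ of observations, put
$$y_A=\sum_{i\in A}g_i,\qquad f_A(w)=\|y_A-\Phi w\|^2 .$$
Let $\mathcal C_k(A)$ be the set of vectors supported on at most $k$ elements of $A$, where $k\geq 1$. The optimal relative error is
$$\operatorname{err}(A)=\min_{w\in\mathcal C_k(A)}\frac{f_A(w)}{f_A(0)}\in[0,1],$$
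with $\operatorname{err}(A)=0$ if $y_A=0$. We omit $A$ when it contains all columns. Allowing signed weights only strengthens the lower bounds. All our examples use nonnegative weights.

**Restricted isometry.** Write $\alpha_s(\Phi)$ and $\beta_s(\Phi)$ for the minimum and maximum of $\|\Phi w\|^2$ over $s$-sparse unit vectors. Zhang et al. assume lower bounds $\alpha_s>0$ and upper bounds $\beta_s$ on these quantities. As usual, we take $\alpha_s$ nonincreasing and $\beta_s$ nondecreasing in $s$. Their rate parameter is
$$\rho=2\max\Big\{\frac{\beta_{2k}}{\alpha_{3k}}-1,\;1-\frac{\alpha_{2k}}{\beta_{3k}}\Big\}+\frac{\beta_{4k}-\alpha_{4k}}{\alpha_{3k}},\tag{1}$$
and their condition for linear convergence implies $\rho<1$.

## 3 Our Approach

We begin with i.i.d. data, then give the finite-sample theorem behind that case, and finally the inequality on which both rest. Proofs are in the appendix.

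### 3.1 Independent Observations

In this subsection the $n$ observations are i.i.d., and the weighting, including $\Theta$, is independent of them. Limits are taken as $n\to\infty$. The model, the data distribution, $S$, $k$, $\alpha$ and $\beta$ may all depend on $n$.

**Assumption 1 (RIP for random data).** There are numbers $0<\alpha\le\beta$ with
$$\mathbb P\big(\beta_k(\Phi)>\beta\big)\to0,\qquad \mathbb P\big(\alpha_{2k}(\Phi)<\alpha\big)^{1/k}\to0 .$$

For bounded $k$, this says only that the RIP holds with probability tending to one. For growing $k=o(n)$, it is met by the failure probability $e^{-ck\log(n/k)}$ of the standard random matrix proofs (Baraniuk et al., 2008).

**Theorem 1.** *Suppose Assumption 1 holds, and let $\kappa=\beta/\alpha$.*

*(a) If $\kappa^2k\log^2n=o(n)$, then*
$$\operatorname{err}\ge\frac{1-o_P(1)}{\kappa}.$$

*(b) If $k\log^2n=o(n)$ and $\kappa k\le n$, then*
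$$\min\Big\{f(w):w\in\mathcal C_k,\ \sum_iw_i=n\Big\}\ge(1-o_P(1))\,\frac{\alpha n^2}{k}.$$
*On the other hand, whenever $\beta_k(\Phi)\le\beta$, drawing $m=\lceil\kappa k\rceil$ points uniformly with replacement and giving each weight $n/m$ has expected error at most $\alpha n^2/k$.*

Part (a) says that better conditioning forces a worse optimum. For the analysis of IHT it has the following consequence.

**Corollary 1.** *Suppose Assumption 1 holds with $(\alpha,\beta)=(\alpha_{2k},\beta_k)$, the parameter $\rho$ in (1) is bounded, and $k\log^2n=o(n)$. Then*
$$\operatorname{err}\ge\frac{3}{3+\rho}-o_P(1).$$
*In particular, $\rho<1$ implies $\operatorname{err}\ge3/4-o_P(1)$.*

A weaker bound survives with no condition on how fast the failure probability decays.

**Corollary 2.** *Suppose $\alpha\le\alpha_{2k}(\Phi)$ and $\beta_{2k}(\Phi)\le\beta$ with probability tending to one, where $\alpha>0$ and $K=\beta/\alpha$ is constant. If $k\log^2n=o(n)$, then $\liminf\mathbb E[\operatorname{err}]\ge1/(4K^2)$.*

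### 3.2 Subsamples and Data-Dependent Weightings

Now fix an arbitrary *pool* of $N\ge3$ observations, and let $\Phi$ have one column for each. The dataset to be compressed is a uniformly random subset $A$ of size $n$, where $1\le n<N$. Put $p=n/N$.

The weighting may depend on the pool in any way. To let it depend on $A$ too, suppose that $\Phi$ is a function of $\Theta$, and that $\Theta$ has conditional density $q(\cdot\mid A)$. Call two $n$-sets *neighbors* if they differ by one swap. For $\gamma,\delta\ge0$, the weighting is *$(\gamma,\delta)$-stable* if, with probability at least $1-\delta$ over $(A,\Theta)$,
$$q(\Theta\mid A)\le e^\gamma q(\Theta\mid A')\quad\text{for every neighbor }A'\text{ of }A.\tag{2}$$
A weighting that ignores $A$ is $(0,0)$-stable.

For $\kappa\ge1$, let $\mathcal E_\kappa$ be the event that $\alpha_{2k}(\Phi)>0$ and
$$\|\Phi w\|^2\le\kappa\,\alpha_{2k}(\Phi)\|w\|^2\quad\text{for all }w\text{ that are 1-sparse or lie in }\mathcal C_k(A).$$
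This event holds whenever $0<\beta_k(\Phi)\le\kappa\,\alpha_{2k}(\Phi)$.

**Theorem 2.** *Let the weighting be $(\gamma,\delta)$-stable, and put $n_*=\min\{n,\,N-n,\,1/(\gamma+\delta)\}$. For every $\kappa\ge1$,*
$$\mathbb E\big(1-\kappa\operatorname{err}(A)\big)_+\le p+\mathbb P(\mathcal E_\kappa^c)+73\Big(\frac{\kappa^2k\log^2N}{n_*}\Big)^{1/7}.$$

When the last two terms tend to zero, this gives both
$$\mathbb E[\operatorname{err}(A)]\ge\frac{1-p-o(1)}\kappa\qquad\text{and}\qquad\mathbb P\Big(\operatorname{err}(A)\le\frac{1-u}\kappa\Big)\le\frac{p+o(1)}u\quad(0<u\le1).$$

The ideal weighting in Zhang et al. is the posterior of the dataset being compressed. It is stable when that posterior is concentrated.

**Proposition 1.** *Let $\theta_1,\dots,\theta_S$ be i.i.d. from $\pi_A\propto\pi_0\exp(\sum_{i\in A}\mathcal L_i)$, where $\pi_0$ is the prior. Suppose that under every $\pi_A$, every difference $\mathcal L_i-\mathcal L_j$ is sub-Gaussian about its mean with variance proxy $v$. Then the weighting is $(\gamma,1/N)$-stable with $\gamma=\sqrt{6Sv\log N}+Sv/2$.*

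For example, suppose the log-likelihoods are $O(1)$-Lipschitz on a convex parameter set and the posteriors are $\Omega(n)$-strongly log-concave. Then $v=O(1/n)$ (Ledoux, 2001). If $p$ is bounded away from one, the last term of Theorem 2 then vanishes when $\kappa^4k^2S\log^5N=o(n)$.

### 3.3 Extending the RIP to the Residual

Both theorems come from the next inequality. It says that the lower RIP bound on $\|\Phi w\|$ survives the subtraction of $y_A$, simultaneously for all coresets. It places no restriction on the condition number.

**Theorem 3.** *In the setting of Section 3.2, let the weighting be $(\gamma,\delta)$-stable, let $0<\eta\le1$, and put*
$$\Delta=16\eta^{-1}\sqrt{k\,\beta_1(\Phi)}\,\log N .$$
*Let $\Lambda=\Lambda(A,\Theta)$ be the largest number in $[0,1]$ such that*
$$\|y_A-\Phi w\|+\Delta\ge\sqrt{\Lambda\,\alpha_{2k}(\Phi)}\;\|w\|\quad\text{for all }w\in\mathcal C_k(A).\tag{3}$$
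*Then $\mathbb E[1-\Lambda]\le p+\eta+\gamma+\delta+3/N$.*

To prove this, we add Gaussian noise to $y_A$ and compare datasets that could have produced the same noisy sum. No observation belongs to much more than a fraction $p$ of them, so their coresets are far apart. The RIP keeps the images of these coresets far apart. Yet the targets nearly agree on the span of any $2k$ columns, so the residuals must be large.

## 4 Related Work

Campbell (2024) proves lower bounds on the KL error of Bayesian coresets under regularity conditions. They cover importance-weighted constructions, and arbitrary coresets of fixed size below the parameter dimension. Our bounds concern a different loss and are not formally comparable. They allow growing $k$, apply to every algorithm, and have sharp constants. The same paper gives conditions under which accurate coresets of polylogarithmic size exist, without assuming the RIP. Worst-case lower bounds for related approximation problems, such as those of Phillips and Tai (2018), use specially built datasets. Ours hold for every distribution satisfying the hypotheses.

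The closest idea is Schaback's (1995) uncertainty relation for kernel interpolation. It bounds the squared error of approximating *one* column by others from below by the least eigenvalue of a Gram matrix containing them all. Our target is a sum of $n\gg k$ columns, so the corresponding Gram matrix may be singular. Tropp (2010) restricts the alternative exact representations of generic sparse signals in incoherent dictionaries. We know of no earlier lower bound on optimal coreset error in terms of restricted eigenvalues.

For large restricted condition number $\kappa$, algorithms match the best $k$-sparse objective using $O(\kappa^2k)$ nonzeros (Jain et al., 2014) or $O(\kappa k)$ nonzeros (Axiotis and Sviridenko, 2022), with $\kappa$ measured at the enlarged sparsity. Lin et al. (2026) show, under a small-set expansion hypothesis, that polynomial-time algorithms cannot lower the exponent of $\kappa$. In the setting of Theorem 1(b), uniform subsampling already achieves this size against coresets of total weight $n$.

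Our proof borrows several tools. Lemma 2 adapts the analysis of the Gaussian mechanism (Dwork et al., 2006). The tension between privacy and sparse recovery appears in Dwork et al. (2007), and the privacy of posterior sampling in Wang et al. (2015). Hiding a sample in a larger pool is familiar from Steinke and Zakynthinou (2020). Lemma 1 is a weighted second-moment argument in the style of the Johnson bound, and Lemma 3 uses the standard Fourier approach to Littlewood–Offord inequalities.

## 5 Examples

We now show that the constants are sharp. Throughout, $k=o(n)$, $\kappa\ge1$ is fixed, and
$$a=\sqrt{(\kappa-1)/k},\qquad b=(nk)^{-1/4},$$
so that $b^2k\to0$ and $b^2n\to\infty$. The vectors $e_0,e_1,\dots$ are orthonormal. The labels $t_i$ are i.i.d. uniform on $\{1,\dots,n^{k+2}\}$. They are distinct except with probability at most $n^{-k}$, and we compute on that event.

Each example comes from a Bayesian model with the exact objective. Let the prior and the weighting be uniform on $\{\pm1\}^d$. Let a trial with covariate $x\in\mathbb R^d$ succeed with probability $\exp(\langle x,\theta\rangle-\|x\|_1)$, and let the data consist of successes. The centered log-likelihoods are $\langle x,\theta\rangle$, and their inner products equal those of the covariates.

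We use the fact that the best multiple of $\Phi w$ has relative error $1-\cos^2\angle(\Phi w,y_A)$.

### 5.1 Sharpness of Theorem 1(a)

Let $g_i=e_{t_i}+ae_0$. The Gram matrix is $I+a^2\mathbf 1\mathbf 1^\top$, so Assumption 1 holds with $\alpha=1$ and $\beta=\kappa$. By symmetry, equal weights are optimal on any $k$-set $T$, and
$$\cos^2\angle(\Phi\mathbf 1_T,y)=\frac{k(1+a^2n)}{n(1+a^2k)}.$$
Hence $\operatorname{err}=(1-k/n)/\kappa$.

### 5.2 Sharpness of Corollary 1

Let $k\to\infty$ and $\kappa>1$. Take $g_i=e_{t_i}+v_ie_0$, where independently $v_i=a$ with probability $k/n$ and $v_i=b$ otherwise. The Gram matrix is $I+vv^\top$, and $k(1+o_P(1))$ entries of $v$ equal $a$. For $s\le4k$ we may therefore take $\alpha_s=1$ and a common value $\beta_s=\kappa+o(1)$. Assumption 1 holds, and $\rho\to3(\kappa-1)$.

Since $nb\gg\sqrt n$, the angle between $y$ and $e_0$ tends to zero. Choose a set $T$ of at most $k$ indices with $v_i=a$, as large as possible. Then
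$$\cos^2\angle(\Phi\mathbf 1_T,e_0)=\frac{a^2|T|}{1+a^2|T|}=1-\frac1\kappa+o_P(1).$$
Thus $\operatorname{err}\le3/(3+\rho)+o_P(1)$. Taking $\kappa$ close to $4/3$ from below shows that $3/4$ cannot be increased.

### 5.3 Sharpness of Theorem 2

Let $k\to\infty$ and $n/N\to p\in(0,1)$. The pool has $m=\lfloor k/p\rfloor$ special columns with Gram matrix $I+a^2\mathbf 1\mathbf 1^\top$. Let $u$ be the unit vector along their sum. The other columns are $e_i+bu$, with the $e_i$ orthogonal to the special columns.

The terms $bu$ move the image of a $2k$-sparse unit vector by at most $b\sqrt{2k}=o(1)$. Hence $\beta_k(\Phi)/\alpha_{2k}(\Phi)\to\kappa$. The angle between $y_A$ and $u$ tends to zero, and $A$ contains $k(1+o_P(1))$ special columns. Let $T$ consist of as many of these as possible, up to $k$. Then
$$\cos^2\angle(\Phi\mathbf 1_T,u)=\frac{|T|/m+a^2|T|}{1+a^2|T|}=\frac{p+\kappa-1}{\kappa}+o_P(1).$$
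So $\operatorname{err}(A)\le(1-p)/\kappa+o_P(1)$, and the term $p$ in Theorem 2 is optimal.

### 5.4 The RIP Must Be Typical

Independently for each $i$, let $g_i=e_0$ with probability $1/n$, and $g_i=e_{t_i}+be_0$ otherwise. With probability tending to $1/e$, exactly one column equals $e_0$. On that event all RIP constants of order at most $4k$ tend to one, and that column alone has relative error $o(1)$. Theorem 1 therefore needs some hypothesis on the probability of the RIP. It cannot hold sample by sample.

## 6 Conclusion

For i.i.d. data with an independent weighting, under Assumption 1 and for $\kappa^2k\log^2n=o(n)$, the smallest relative error compatible with condition number $\kappa$ is asymptotically $1/\kappa$. No improved algorithm or analysis can certify more. This does not conflict with the empirical success of IHT. It indicates that an explanation of that success must allow ill-conditioned matrices.

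Our results concern the Hilbert objective rather than the KL divergence. They cover a weighting fitted to the compressed dataset only when it is stable. We also leave open whether $1/(4K^2)$ in Corollary 2 can be raised to $1/K$ when $k$ grows.

# Appendix

Section A states three lemmas. Section B proves them and the results of Section 3.

## A Theoretical Analysis

The first lemma is deterministic. It concerns a weighted family of vectors in which no coordinate is used often.

**Lemma 1.** *Let $B$ range over a finite set, with weights $\mu_B>0$, vectors $w_B\ne0$ and vectors $r_B$. Let $\alpha>0$ and $\Delta\ge0$. Suppose that*

1. *$\sum_{B:\,w_{B,i}\ne0}\mu_B\le p'$ for every coordinate $i$;*
2. *$\sqrt\alpha\,\|w_B-w_C\|\le\|r_B-r_C\|+\Delta$ for all $B,C$.*

*Then*
$$\sum_B\mu_B\Big(1-\frac{(\|r_B\|+\Delta)^2}{\alpha\|w_B\|^2}\Big)\le p'.$$

The other two lemmas use the setting of Section 3.2 with a $(\gamma,\delta)$-stable weighting. Fix $0<\eta\le1$, and let $Z\sim\mathcal N(0,I_S)$ be independent of $(A,\Theta)$. Put
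$$\sigma=2\eta^{-1}\sqrt{\beta_1(\Phi)\log N},\qquad Y=y_A+\sigma Z,$$
with $\sigma=1$ if $\Phi=0$. Given $(\Theta,Y)$, define for each $n$-set $B$
$$z_B=\frac{Y-y_B}{\sigma},\qquad \mu_B=\mathbb P(A=B\mid\Theta,Y)\ \propto\ q(\Theta\mid B)\,e^{-\|z_B\|^2/2}.$$
Let $P_U$ be the orthogonal projection onto $\operatorname{span}\{g_i:i\in U\}$. Call $B$ *regular* if

- (R1) condition (2) holds with $B$ in place of $A$;
- (R2) $|\langle z_B,g_i\rangle|\le2\sqrt{\beta_1(\Phi)\log N}$ for all $i$;
- (R3) $\|P_Uz_B\|\le4\sqrt{k\log N}$ whenever $|U|\le2k$.

Regularity is determined by $B$ and $(\Theta,Y)$.

**Lemma 2.** *The set $A$ is regular with probability at least $1-\delta-3/N$. Almost surely, for every $i$,*
$$\sum_{B\text{ regular},\ i\in B}\mu_B\le p+\gamma+\eta .$$

The last lemma shows that the target is rarely small. This lets us absorb the additive term $\Delta$.

**Lemma 3.** *For every $t\ge1$ and every integer $1\le m\le\min\{n,N-n\}$,*
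$$\mathbb P\Big(\alpha_{2k}(\Phi)>0\ \text{ and }\ \|y_A\|\le t\sqrt{\alpha_{2k}(\Phi)}\Big)\le\frac{4t}{\sqrt m}+m(\gamma+\delta).$$

## B Proofs

### B.1 Proof of Lemma 1

We may assume the family is nonempty. Put $M=\sum_B\mu_B$ and $H=\sum_B\mu_B/\|w_B\|^2$. Let $(w,r)$ equal $(w_B,r_B)$ with probability $\mu_B/(H\|w_B\|^2)$, and let $(w',r')$ be an independent copy.

We have $\mathbb E\|w\|^2=M/H$. By Cauchy–Schwarz in each coordinate and condition 1,
$$\|\mathbb Ew\|^2=\frac1{H^2}\sum_i\Big(\sum_B\mu_B\frac{w_{B,i}}{\|w_B\|^2}\Big)^2\le\frac{p'}{H^2}\sum_i\sum_B\mu_B\frac{w_{B,i}^2}{\|w_B\|^4}=\frac{p'}H .$$
Hence $\frac12\mathbb E\|w-w'\|^2\ge(M-p')/H$.

Also $\frac12\mathbb E\|r-r'\|^2\le\mathbb E\|r\|^2$ and $\mathbb E\|r-r'\|\le2\mathbb E\|r\|$. Condition 2 now gives
$$\frac{\alpha(M-p')}H\le\tfrac12\mathbb E\big(\|r-r'\|+\Delta\big)^2\le\mathbb E\big(\|r\|+\Delta\big)^2=\frac1H\sum_B\mu_B\frac{(\|r_B\|+\Delta)^2}{\|w_B\|^2}.$$
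Multiply by $H/\alpha$ and rearrange. ∎

### B.2 Proof of Lemma 2

We have $z_A=Z$, which is independent of $\Phi$. Condition (R1) fails with probability at most $\delta$. By the Gaussian tail bound, (R2) fails with probability at most $2Ne^{-2\log N}=2/N$.

For $|U|\le2k$, Gaussian concentration gives $\mathbb P(\|P_UZ\|>\sqrt{2k}+x)\le e^{-x^2/2}$. Take $x=\sqrt{6k\log N}$, so that $\sqrt{2k}+x\le4\sqrt{k\log N}$. There are at most $N^{2k}$ nonempty sets $U$. Thus (R3) fails with probability at most $N^{-k}\le1/N$.

For the second claim, let $B$ be regular, $i\in B$, $j\notin B$, and $B'=(B\setminus\{i\})\cup\{j\}$. Then $z_{B'}=z_B+(g_i-g_j)/\sigma$. By (R2),
$$\frac{\|z_{B'}\|^2-\|z_B\|^2}2=\frac{\langle z_B,g_i-g_j\rangle}\sigma+\frac{\|g_i-g_j\|^2}{2\sigma^2}\le2\eta+\frac{\eta^2}2\le4\eta .$$
Together with (R1), this gives $\mu_B\le e^{\gamma+4\eta}\mu_{B'}$.

Fix $i$, and let $s$ be the sum in the lemma. Sum the last inequality over regular $B\ni i$ and over $j\notin B$. Each set $B'\not\ni i$ occurs at most $n$ times, and these sets have total mass at most $1-s$. Hence
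$$(N-n)s\le e^{\gamma+4\eta}\,n(1-s).$$
Equivalently, $s\le h(\gamma+4\eta)$, where $h(x)=pe^x/(1-p+pe^x)$. Since $h(0)=p$ and $h'=h(1-h)\le1/4$, the claim follows. ∎

### B.3 Proof of Lemma 3

Given $A$, choose uniformly $m$ disjoint pairs $(i_l,j_l)$ with $i_l\in A$ and $j_l\notin A$. Swap each pair in turn with probability $1/2$, independently. This produces sets $A=A_0,A_1,\dots,A_m$, each uniform by symmetry.

Let $\delta_B$ be the probability that (2) fails given $A=B$. For neighbors $B,B'$,
$$\int\big(q(\cdot\mid B)-q(\cdot\mid B')\big)_+\le\delta_B+1-e^{-\gamma}\le\delta_B+\gamma .$$
So the expected total variation distance between $q(\cdot\mid A_0)$ and $q(\cdot\mid A_m)$ is at most $m(\gamma+\delta)$. It therefore suffices to bound the probability of the event for $A_m$ by $4t/\sqrt m$ when $\Theta$ is drawn from $q(\cdot\mid A_0)$.

Condition on $A_0$, the pairs and $\Theta$, and suppose $\alpha=\alpha_{2k}(\Phi)>0$. Then
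$$y_{A_m}=c+\sum_l\varepsilon_ld_l,\qquad d_l=\tfrac12(g_{i_l}-g_{j_l}),\qquad\|d_l\|^2\ge\alpha/2,$$
where $c$ is fixed and the $\varepsilon_l$ are independent uniform signs. Put $R=t\sqrt\alpha$ and let $G\sim\mathcal N(0,I_S)$. The Gaussian characteristic function and Hölder's inequality give
$$\mathbb P(\|y_{A_m}\|\le R)\le\sqrt e\;\mathbb E\,e^{-\|y_{A_m}\|^2/(2R^2)}\le\sqrt e\;\mathbb E\prod_l\Big|\cos\frac{\langle G,d_l\rangle}R\Big|\le\sqrt e\,\max_l\mathbb E\Big|\cos\frac{\langle G,d_l\rangle}R\Big|^m .$$

The variable $\langle G,d_l\rangle/R$ is normal with standard deviation at least $1/(\sqrt2\,t)$. Any unimodal density $\varphi$ satisfies $\sum_{j\in\mathbb Z}\varphi(x+j\pi)\le1/\pi+\max\varphi$. So the density of this variable modulo $\pi$ is at most $1/\pi+t/\sqrt\pi$.

Since $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$, the integral of $\cos^m$ over that interval is at most $\sqrt{2\pi/m}$. The probability is therefore at most $\sqrt e\,(1+\sqrt2\,t)/\sqrt m\le4t/\sqrt m$. ∎

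### B.4 Proof of Theorem 3

Condition on $(\Theta,Y)$, and write $\alpha=\alpha_{2k}(\Phi)$. We claim that
$$\sum_{B\text{ regular}}\mu_B\big(1-\Lambda(B,\Theta)\big)\le p+\gamma+\eta.\tag{4}$$
If $\alpha=0$, then $\Lambda=1$ and there is nothing to prove. Otherwise consider the regular sets $B$ with $\mu_B>0$ and $\Lambda(B,\Theta)<1$. For these sets,
$$\Lambda(B,\Theta)=\inf_{0\ne w\in\mathcal C_k(B)}\frac{(\|y_B-\Phi w\|+\Delta)^2}{\alpha\|w\|^2}.$$

Choose any nonzero $w_B\in\mathcal C_k(B)$, and put $r_B=y_B-\Phi w_B$. Since $w_B$ is supported in $B$, Lemma 2 gives condition 1 of Lemma 1 with $p'=p+\gamma+\eta$.

For two such sets $B,C$,
$$\Phi(w_B-w_C)=\sigma(z_C-z_B)-(r_B-r_C).$$
Let $U$ be the union of the supports of $w_B$ and $w_C$, so $|U|\le 2k$. The projection $P_U$ fixes the left side. By (R3),
$$\sqrt\alpha\,\|w_B-w_C\|\le\|\Phi(w_B-w_C)\|\le8\sigma\sqrt{k\log N}+\|r_B-r_C\|=\Delta+\|r_B-r_C\|.$$
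This is condition 2. Apply Lemma 1, and choose the $w_B$ along minimizing sequences to obtain (4).

Finally, average (4) over $(\Theta,Y)$. By Lemma 2, irregular sets contribute at most $\delta+3/N$ to $\mathbb E[1-\Lambda]$. ∎

### B.5 Proof of Theorem 2

Let $\eta=(\kappa^2k\log^2N/n_*)^{1/7}$. We may assume $\eta\le1$, since otherwise the claim is trivial. Then $1/n_*\le\eta$, so $\gamma+\delta\le\eta$ and $1/N\le\eta$. Theorem 3 gives $\mathbb E[1-\Lambda]\le p+5\eta$.

Apply Lemma 3 with $t=16\eta^{-2}\kappa\sqrt k\log N$ and $m=\lceil\eta n_*\rceil$. Here $4t/\sqrt m\le64\eta$ and $m(\gamma+\delta)\le2\eta$. On $\mathcal E_\kappa$ we have $\beta_1(\Phi)\le\kappa\,\alpha_{2k}(\Phi)$. Thus, outside an event of probability at most $\mathbb P(\mathcal E_\kappa^c)+66\eta$, the event $\mathcal E_\kappa$ holds, $y_A\neq0$, and
$$\sqrt\kappa\,\Delta\le\eta\|y_A\|.\tag{5}$$

Work on this good event, and write $\epsilon=\operatorname{err}(A)$. Suppose first that $\epsilon<1$, and let $w^*$ be optimal. Then $\Phi w^*$ is an orthogonal projection of $y_A$, so
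$$\langle\Phi w^*,y_A\rangle=\|\Phi w^*\|^2=(1-\epsilon)\|y_A\|^2.$$
The rescaled vector $w=w^*/(1-\epsilon)$ satisfies
$$\|\Phi w\|^2=\frac{\|y_A\|^2}{1-\epsilon}\ge\|y_A\|^2,\qquad\|y_A-\Phi w\|^2=\epsilon\|\Phi w\|^2 .$$
By $\mathcal E_\kappa$, (3) and (5),
$$\sqrt\Lambda\,\|\Phi w\|\le\sqrt{\kappa\Lambda\,\alpha_{2k}(\Phi)}\,\|w\|\le\sqrt\kappa\big(\sqrt\epsilon\,\|\Phi w\|+\Delta\big)\le\big(\sqrt{\kappa\epsilon}+\eta\big)\|\Phi w\|.$$
So $\sqrt\Lambda\le\sqrt{\kappa\epsilon}+\eta$. This also holds when $\epsilon=1$, because $\kappa\geq1$.

It follows that $\kappa\epsilon\ge\Lambda-2\eta$, and hence $(1-\kappa\epsilon)_+\le1-\Lambda+2\eta$. Off the good event we use $(1-\kappa\epsilon)_+\le1$. Taking expectations gives the bound $p+\mathbb P(\mathcal E_\kappa^c)+73\eta$. ∎

### B.6 Proof of Theorem 1

Put $\delta_\alpha=\mathbb P(\alpha_{2k}(\Phi)<\alpha)$ and $\delta_\beta=\mathbb P(\beta_k(\Phi)>\beta)$. Choose integers $2\le L\le n$ tending to infinity so slowly that $L\delta_\beta\to0$ and $L\delta_\alpha^{1/(2k)}\to0$.

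Draw a pool of $N=Ln$ i.i.d. observations, and let $\Psi$ be its matrix under the same weighting. For an independent uniform $n$-set $A$, the submatrix $\Psi_A$ has the law of $\Phi$.

If $\alpha_{2k}(\Psi)<\alpha$, some set of $2k$ columns witnesses this. For large $n$ we have $2k\le n$, and $A$ contains the witness with conditional probability
$$\binom n{2k}\Big/\binom N{2k}\ge(eL)^{-2k}.$$
Therefore $\mathbb P(\alpha_{2k}(\Psi)<\alpha)\le(eL)^{2k}\delta_\alpha\to0$. Splitting the pool into $L$ samples of size $n$ gives $\mathbb P(\beta_1(\Psi)>\beta)\le L\delta_\beta\to0$. Also $\mathbb P(\beta_k(\Psi_A)>\beta)=\delta_\beta\to0$. Hence $\mathcal E_\kappa$ holds for $\Psi$ with probability tending to one.

(a) Apply Theorem 2 conditionally on $\Psi$, with $\gamma=\delta=0$, and average. Here $p=1/L$, $n_*=n$ and $\log N\le2\log n$. We obtain $\mathbb E(1-\kappa\operatorname{err})_+\to0$, which proves the claim.

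(b) Apply Theorem 3 in the same way with $\eta=(k\log^2n/n)^{1/4}$. Then $\Lambda\to1$ in probability. Every $k$-sparse $w$ of total weight $n$ has $\|w\|\ge n/\sqrt k$. When $\beta_1(\Psi)\le\beta$, the hypothesis $\kappa k\le n$ gives
$$\frac{\Delta^2}{\alpha n^2/k}\le\frac{1024\,\kappa k^2\log^2n}{\eta^2n^2}\le1024\,\eta^2\to0 .$$
The lower bound now follows from (3).

For the uniform subsample, $\Phi w$ is an average of $m$ independent vectors with mean $y$ and squared norm at most $n^2\beta$. Its expected error is at most $n^2\beta/m\le\alpha n^2/k$. ∎

### B.7 Proof of Corollary 1

Since $\beta_{4k}\ge\beta_{2k}\ge\beta_k$ and $\alpha_{4k}\le\alpha_{3k}\le\alpha_{2k}$, equation (1) gives
$$\rho\ge3\Big(\frac{\beta_{2k}}{\alpha_{3k}}-1\Big)\ge3\Big(\frac{\beta_k}{\alpha_{2k}}-1\Big).$$
Thus $\kappa\le1+\rho/3$ is bounded, and Theorem 1(a) applies. ∎

### B.8 Proof of Corollary 2

Let $m=\lceil2K\rceil\geq2$. Draw an i.i.d. pool $\Psi$ consisting of $m+1$ blocks of $\lfloor n/m\rfloor$ columns. Any $m$ blocks contain at most $n$ columns. So, with probability tending to one, every union of $m$ blocks has RIP constants $\alpha,\beta$ of order $2k$.

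On this event, split a $2k$-sparse vector as $x=\sum_jx_j$ along the blocks. Then
$$(m-1)\|\Psi x\|^2=\sum_j\|\Psi(x-x_j)\|^2-\sum_j\|\Psi x_j\|^2\ge(m\alpha-\beta)\|x\|^2 .$$
Moreover $\beta_1(\Psi)\le\beta$. For an independent uniform $n$-set $A$, we also have $\beta_k(\Psi_A)\le\beta$ with probability tending to one. Hence $\mathbb P(\mathcal E_\kappa)\to1$ for $\kappa=K(m-1)/(m-K)$.

Here $p\to m/(m+1)$ and $n_*\sim n/m$. Theorem 2, applied conditionally on $\Psi$ and averaged, gives
$$\liminf\mathbb E[\operatorname{err}]\ge\frac{m-K}{K(m^2-1)}.$$
Write $m=2K+d$ with $0\le d<1$. Then $m-K=K+d$ and $m^2-1\le4K(K+d)$. So the right side is at least $1/(4K^2)$. ∎

### B.9 Proof of Proposition 1

Fix $A$, and let $A'=(A\setminus\{i\})\cup\{j\}$ be a neighbor. Let $D$ be $\mathcal L_i-\mathcal L_j$ minus its mean under $\pi_A$. Then $\pi_{A'}=\pi_Ae^{-D}/\mathbb E_{\pi_A}e^{-D}$, so
$$\log\frac{q(\Theta\mid A)}{q(\Theta\mid A')}=\sum_{l=1}^SD(\theta_l)+S\log\mathbb E_{\pi_A}e^{-D}.$$
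The second term is at most $Sv/2$. The first exceeds $\sqrt{6Sv\log N}$ with probability at most $N^{-3}$. A union bound over the at most $N^2$ neighbors completes the proof. ∎
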